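\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gal}{Gal}
\newcommand{\K}{\mathrm{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\mf}[1]{\mathfrak{#1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{Inverse moments of compound Wishart matrices: the exact number of integrations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the moments of order $k$ of the entries of $(XBX^*)^{-1}$ as functions of a positive definite matrix $B$. Here $X$ is a right-invariant $n\times p$ random matrix with finite inverse moments, and $p-n\ge k$ (complex case) or $p-n\ge 2k$ (real case).
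For each moment we find the least dimension of an integral with semialgebraic integrand that represents it for all $B$.
The largest value is $\min\{n,\lfloor\sqrt k\rfloor\}$ in the complex case and $\min\{n,2\lfloor(1+\sqrt{8k+1})/4\rfloor\}$ in the real case.
In the real case, we also show that every nonzero moment requires linear differential equations of order exactly $2\lfloor n/2\rfloor+2\lfloor (p-n)/2\rfloor$.
As an application, the formulas of Collins, Matsumoto and Saad for inverse compound Wishart matrices are incorrect, and no algebraic formula can replace them.
\end{abstract}

\tableofcontents

\section{Introduction}

A compound Wishart matrix has the form $W=\Sigma^{1/2}ZBZ^*\Sigma^{1/2}$, where $Z$ is an $n\times p$ standard Gaussian matrix. It is the sample covariance matrix of correlated or weighted observations, and its inverse enters the estimation of portfolio risk \cite{CMcS}.
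For $B=I_p$, the joint moments of the entries of $W^{-1}$, or \emph{local moments}, are given by Weingarten functions \cite{GLM,M}.

Collins, Matsumoto and Saad \cite{CMS} developed a calculus for the local moments of invariant random matrices. Their last two theorems express the local moments of $W^{-1}$, for general $B$, through traces of powers of $B^{-1}$.
These two theorems fail already for the first moment (Example \ref{ex:counter}). One may then ask how simple a correct formula can be.

Some formulas are known. In the complex case, $E[\Tr W^{-k}]$ has a closed form \cite{EKAA}.
In the real case, the closely related pseudo-inverse of a singular Wishart matrix is treated exactly for identity covariance in \cite{CF}, and by inequalities for general covariance in \cite{IR}. The finiteness of the moments is studied in \cite{Ku}.
Recher, Kieburg, Guhr and Zirnbauer \cite{RKG,RKGZ} reduce the eigenvalue density of a real correlated Wishart matrix to twofold integrals, which they leave unevaluated.
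These works do not show that their formulas are as simple as possible.

The purpose of this paper is to prove lower bounds on the complexity of any formula, and to construct formulas that attain them.
We take $B$ positive definite. We assume $p-n\ge k$ in the complex case and $p-n\ge2k$ in the real case, as in \cite{CMS}, and we impose no relation between $n$ and $k$.

The first result, Theorem \ref{thm:depth}, counts integrations. For every local moment of order $k$, it gives the least $m$ such that the moment is, for all $B$, an $m$-fold integral of a semialgebraic function.
For $n\ge \max\{k,2\}$, the largest value of $m$ is the order of the pole at $z=0$ of the unitary Weingarten function, or twice that of the orthogonal one.
It is asymptotic to $\sqrt k$ and to $\sqrt{2k}$ respectively. Thus no fixed number of integrations serves for all $n$ and $k$.

The second result, Theorem \ref{thm:order}, allows any number of integrations and asks which special functions are needed.
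Logarithms suffice in the complex case. In the real case, every nonzero moment needs linear differential equations of order exactly $2\lfloor n/2\rfloor+2\lfloor(p-n)/2\rfloor$, whatever $k$ is.
For $p\ge5$ this excludes any finite combination of quadratures with elementary, Bessel and Gauss hypergeometric functions.
Both results hold for every right-invariant matrix with finite inverse moments in place of $\Sigma^{1/2}Z$. We know of no earlier determination of either quantity.

Our approach is to write the moments as spherical functions and to let the eigenvalues of $B$ separate in pairs. This is an explicit instance of Harish-Chandra's asymptotics, and it produces one logarithm for each pair.
That an integration creates at most one logarithm goes back to \cite{At,LR}.
The matching formula uses a cancellation between determinants, the idea behind the supersymmetry method of \cite{RKG,RKGZ}. In the complex case the logarithms can also be read from the Gelfand--Naimark formula \cite[Ch.~IV, \S5]{H}.
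For the second result we use iterated integrals \cite{Ch} and differential Galois theory in the manner of Singer \cite{Si}.

Section \ref{sec:prelim} fixes the definitions and collects the known facts that we use. Section \ref{sec:inv} proves the two theorems for invariant matrices, and Section \ref{sec:app} applies them to Wishart and Ginibre matrices.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

We put $\alpha=1$ and $\K(p)=\mathrm U(p)$ in the complex case, and $\alpha=2$ and $\K(p)=\mathrm O(p)$ in the real case. Integrals over $\K(p)$ use the Haar probability measure.
A standard Gaussian variable has density proportional to $e^{-|z|^2/\alpha}$. We write $[j]=\{1,\dots,j\}$. Throughout,
\begin{equation}\label{eq:standing}
n\ge1,\qquad k\ge1,\qquad p-n\ge\alpha k ,
\end{equation}
and $\Lambda$ is the set of partitions of $k$ with at most $n$ parts. The conjugate of a partition $\lambda$ is $\lambda'$.

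Let $P_\lambda$ be the monic Schur polynomial ($\alpha=1$) or zonal polynomial ($\alpha=2$), and let $e_j$ be the elementary symmetric polynomial. We evaluate them on the eigenvalues of a matrix.
The $P_\lambda$, $\lambda\in\Lambda$, form a basis of the symmetric polynomials of degree $k$ in $n$ variables. The coefficients of $P_\lambda$ are nonnegative, and its lexicographically leading exponent is $\lambda$.
By the Pieri rule, $e_jP_\mu$ is a combination of those $P_\sigma$ for which $\sigma$ is obtained from $\mu$ by adding at most one box to each row \cite[Ch.~VI]{Mac}.

In the character expansions of the unitary and orthogonal Weingarten functions \cite[\S2.2]{CMS}, the denominator attached to $\lambda$ is
$$
C_\lambda(z)=\prod_{(i,j)\in\lambda}\big(z+\alpha(j-1)-(i-1)\big).
$$
Let $r(\lambda)$ be the order of its zero at $z=0$, that is, the number of boxes $(\alpha(j-1)+1,j)$ in $\lambda$. Equivalently, $r(\lambda)$ is the least $r$ with $\lambda_{\alpha r+1}\le r$. Put
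$$
\nu(\lambda)=\min\{n,\alpha\, r(\lambda)\}.
$$
The smallest partition with $r(\lambda)=r$ is the rectangle with $r$ columns and $\alpha(r-1)+1$ rows. Adding the remaining boxes to the first row, we find
\begin{equation}\label{eq:max}
\max_{\lambda\in\Lambda}\nu(\lambda)=\min\{n,\alpha r_k\},\qquad
r_k=\begin{cases}\lfloor\sqrt k\rfloor&(\alpha=1),\\ \lfloor(1+\sqrt{8k+1})/4\rfloor&(\alpha=2).\end{cases}
\end{equation}
The number $r_k$ is the order of the pole at $z=0$ of the Weingarten function of degree $k$.

\subsection{Spherical functions}

Let $\Delta_j$ be the $j$th leading principal minor, with $\Delta_0=1$. For $s\in\mathbb R^p$ and a positive definite $p\times p$ matrix $B$, put
$$
\phi_s(B)=\int_{\K(p)}\prod_{j=1}^p\left(\frac{\Delta_j(UBU^*)}{\Delta_{j-1}(UBU^*)}\right)^{s_j}dU,
\qquad x_j=j-\alpha s_j .
$$
This is a function of the eigenvalues $b=(b_1,\dots,b_p)$ of $B$. Let $\mcal C$ be the set of $b\in\mathbb C^p$ with nonzero and distinct coordinates. Call a rational function \emph{admissible} if it has no pole in $\mcal C$.

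\begin{prop}[{\cite[Ch.~IV]{H}, \cite[Ch.~XI, XIV]{FK}, \cite{HO,HS}}]\label{prop:sph}
\leavevmode
\begin{enumerate}
\item The function $\phi_s$ depends only on the multiset $\{x_1,\dots,x_p\}$. For each symmetric polynomial $q$ there is a differential operator $\mcal D_q$ in $b$, with admissible coefficients, such that $\mcal D_q\phi_s=q(x)\phi_s$ for all $s$.
\item For invertible $A$, we have $\int\phi_s(AUBU^*A^*)\,dU=\phi_s(AA^*)\phi_s(B)$.
\item For a partition $\lambda$, we have $\phi_\lambda=P_\lambda/P_\lambda(I_p)$. Moreover, $\phi_s(B^{-1})=\phi_{(-s_p,\dots,-s_1)}(B)$.
\item The function $\phi_s$ solves an integrable linear differential system of finite rank with rational coefficients. This system is nonsingular on $\mcal C$ and has regular singularities.
\end{enumerate}
\end{prop}

We will need the two-dimensional example
$$
\psi_\gamma(u)=\int_{\K(2)}\big(|V_{11}|^2+u|V_{12}|^2\big)^\gamma dV .
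$$
In the complex case, $\psi_{-1}(u)=-\log u/(1-u)$. In the real case, $\psi_\gamma(u)={}_2F_1(-\gamma,\frac12;1;1-u)$.
For $\gamma=-1$ in the complex case, and for $\gamma\in\{-\frac12,\frac12,\frac32,\dots\}$ in the real case, it follows that
\begin{equation}\label{eq:psilog}
\psi_\gamma(u)=A_0(u)+A_1(u)\log u,\qquad A_0,A_1\text{ analytic at }0,\quad A_1\not\equiv0;
\end{equation}
see \cite[(15.8.10)]{DLMF}.

\subsection{Two measures of complexity}

\subsubsection{Depth}

The \emph{depth} of a function $F$ on $(0,\infty)^p$ is the least $m\ge0$ for which there is a semialgebraic function $h$ with
$$
F(b)=\int_{\mathbb R^m}h(b,t)\,dt\qquad\text{for all }b\in(0,\infty)^p,
$$
the integral being absolutely convergent. Complex values and piecewise definitions of $h$ are allowed, so the domain of integration may depend on $b$. Depth zero means that $F$ is semialgebraic.
A linear combination of functions of depth at most $m$ has depth at most $m$.

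\begin{prop}\label{prop:tame}
\leavevmode
\begin{enumerate}
\item {\rm(\cite{CLR})} Let $h(\eps,t)$ be semialgebraic, and integrable in $t$ for all small $\eps>0$. For small $\eps$, the integral $\int h(\eps,t)\,dt$ is a polynomial in $\log\eps$ whose coefficients are convergent Puiseux series in $\eps$.
\item {\rm(\cite[Theorem 1.5]{ClM})} Let finitely many real semialgebraic functions be given on an open semialgebraic set. Up to a null set, this set is a finite disjoint union of images of bounded open sets $S\times(0,1)^l$ under analytic isomorphisms with the following property. Each given function, and the Jacobian determinant, pulls back to the product of a constant, a Laurent monomial in the last $l$ coordinates, and a positive function analytic near the closure.
\end{enumerate}
\end{prop}

By a \emph{test curve} we mean a tuple $b(\eps)$ of $p$ distinct real polynomials that are positive for small $\eps>0$.
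Let $\mcal E_m$ be the space of functions $F$ with the following property: for each test curve and each $N$, the function $F(b(\eps))$ agrees up to $O(\eps^N)$, as $\eps\downarrow0$, with a finite linear combination of terms
$$
\eps^a(\log\eps)^j,\qquad a\in\mathbb Q,\quad 0\le j\le m .
$$
This space is stable under multiplication by admissible rational functions.

\begin{lem}\label{lem:logs}
A function of depth at most $m$ belongs to $\mcal E_m$.
\end{lem}

\begin{proof}
Write $F(b(\eps))=\int_{\mathbb R^m}h(\eps,t)\,dt$, where we may suppose $h$ real. Apply Proposition \ref{prop:tame}(1) to $h$ and $|h|$. For small $\eps_0$, the Mellin transform
$$
\int_0^{\eps_0}\int_{\mathbb R^m}\eps^{s-1}h(\eps,t)\,dt\,d\eps
$$
converges absolutely for large $\operatorname{Re}s$ and continues meromorphically. A nonzero term $\eps^a(\log\eps)^j$ in the expansion of $F(b(\eps))$ gives a pole of order at least $j+1$ at $s=-a$.

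Now apply Proposition \ref{prop:tame}(2) to the functions $\eps$ and $h$. The transform becomes a finite linear combination of integrals
$$
\int_{S\times(0,1)^l}u^s\,v\,\prod_{i=1}^l z_i^{a_is+c_i},\qquad l\le m+1,
$$
with $u,v$ positive and analytic near the closure. We have $a_i\ge0$ since $\eps$ is bounded, and absolute convergence gives $c_i>-1$ when $a_i=0$.
Repeated integration by parts in the variables with $a_i>0$ shows that each of them contributes at most a simple pole at any point. Hence $j+1\le m+1$.
\end{proof}

\subsubsection{Differential order}

Let $\mcal F_0=\mathbb C(b_1,\dots,b_p)$ and $\partial_i=\partial/\partial b_i$. A \emph{tower of order at most $N$} is a chain $\mcal F_0\subset\dots\subset\mcal F_l$ of fields of meromorphic functions on a ball, in which $\mcal F_{j+1}$ is generated over $\mcal F_j$ by one of the following:
\begin{itemize}
\item[(a)] an algebraic element;
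\item[(b)] an element whose partial derivatives lie in $\mcal F_j$;
\item[(c)] the entries of an invertible matrix $Y$ of size at most $N$ such that all $(\partial_iY)Y^{-1}$ have entries in $\mcal F_j$.
\end{itemize}
The \emph{differential order} of a holomorphic function is the least $N\ge1$ such that it belongs to such a tower on some ball in its domain.
Order one means Liouvillian. Towers of order two allow the substitution of previously constructed functions into Bessel or Gauss hypergeometric functions.

Steps (b) and (c) are Picard--Vessiot extensions, with Galois groups contained in $(\mathbb C,+)$ and $\mathrm{GL}_N(\mathbb C)$ respectively. We use the Galois correspondence for such extensions \cite{Ko,PS}.

\section{Invariant random matrices}\label{sec:inv}

In this section $X$ is an $n\times p$ random matrix of rank $n$ such that $XV$ is distributed as $X$ for every $V\in\K(p)$. We assume \eqref{eq:standing} and $E\|(XX^*)^{-1}\|^k<\infty$.
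For a homogeneous polynomial $f$ of degree $k$ in the entries of an $n\times n$ Hermitian (or real symmetric) matrix, put
$$
M_f(b)=E\big[f\big((XBX^*)^{-1}\big)\big],\qquad B=\diag(b_1,\dots,b_p),\quad b_i>0 .
$$
By invariance, taking $B$ diagonal is no restriction. Monomials $f$ give the local moments.

\subsection{Reduction to spherical functions}

Let $U_n$ consist of the first $n$ rows of a Haar matrix in $\K(p)$. For $\lambda\in\Lambda$, define
$$
\Phi_\lambda(b)=\frac{E\big[P_\lambda\big((U_nBU_n^*)^{-1}\big)\big]}{P_\lambda(I_n)} .
$$
This function is holomorphic on $\{\operatorname{Re}b_i>0\}$. On the positive orthant we have $\|(U_nBU_n^*)^{-1}\|\le1/\min_i b_i$, so each derivative of $\Phi_\lambda$ is bounded by a constant times a power of $1/\min_ib_i$.

By Proposition \ref{prop:sph}(3), $\Phi_\lambda=\phi_s$ with $s=(-\lambda_n,\dots,-\lambda_1,0,\dots,0)$. The corresponding multiset is
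\begin{equation}\label{eq:multiset}
\{n+1-i+\alpha\lambda_i : 1\le i\le n\}\sqcup\{n+1,\dots,p\}.
\end{equation}

With $R=(XX^*)^{-1/2}$, define numbers $c_\lambda(f)$ by the identity of invariant polynomials
$$
E\int_{\K(n)}f(RVAV^*R)\,dV=\sum_{\lambda\in\Lambda}c_\lambda(f)\frac{P_\lambda(A)}{P_\lambda(I_n)} ,
$$
and let $\Lambda(f)=\{\lambda: c_\lambda(f)\ne0\}$.

\begin{lem}\label{lem:reduce}
We have $M_f=\sum_\lambda c_\lambda(f)\Phi_\lambda$. For $f=P_\lambda$, this is a positive multiple of $\Phi_\lambda$.
For each $\lambda\in\Lambda(f)$, there is a differential operator with admissible coefficients that sends $M_f$ to $\Phi_\lambda$.
\end{lem}

\begin{proof}
Multiplying $X$ on the right by an independent Haar matrix shows that $X$ is distributed as $R^{-1}U_n$, with $U_n$ independent of $R$. The law of $U_nBU_n^*$ is invariant under conjugation by $\K(n)$, which gives the first claim.
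The second follows from Proposition \ref{prop:sph}(2) and (3).
The multiset \eqref{eq:multiset} determines $\lambda$. So some symmetric polynomial $q$ takes the value $1/c_\lambda(f)$ on it and vanishes on the multisets of the other elements of $\Lambda$. Then $\mcal D_qM_f=\Phi_\lambda$.
\end{proof}

\subsection{Number of integrations}

\begin{thm}\label{thm:depth}
If $M_f$ is not identically zero, its depth is exactly
$$
\max_{\lambda\in\Lambda(f)}\nu(\lambda).
$$
In particular, $M_f$ is not semialgebraic, and the largest depth of a local moment of order $k$ is $\min\{n,\alpha r_k\}$.
\end{thm}

We first construct an integral of this dimension, and then prove that it cannot be reduced.

\subsubsection{Upper bound}

\begin{prop}\label{prop:upper}
Let $\lambda\in\Lambda$, $\nu=\nu(\lambda)$ and $m=\alpha r(\lambda)$. Then $\Phi_\lambda$ is a linear combination, with coefficients polynomial in $b$, of integrals
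\begin{equation}\label{eq:iter}
\int_{0<t_1<\dots<t_\nu}\omega_1(t_1)\cdots\omega_\nu(t_\nu)\,dt_1\cdots dt_\nu .
\end{equation}
Each $\omega_a$ is integrable on $(0,\infty)$ and has the form
$$
t^{(|n-m|+1)/\alpha-1+j}\prod_{i=1}^p(1+tb_i)^{-1/\alpha-l_i}
$$
with nonnegative integers $j,l_1,\dots,l_p$.
\end{prop}

\begin{proof}
Put $r=r(\lambda)$, and let $\Lambda_r=\{\rho\in\Lambda:\rho_{m+1}\le r\}$, which contains $\lambda$. For $\rho\in\Lambda_r$, let $\mu$ be $\rho$ with its first $r$ columns removed, and put
$$
Q_\rho=P_\mu\, e_{\rho_1'}\cdots e_{\rho_r'} .
$$
The partition $\mu$ has at most $\nu$ parts, and $\mu_1\le k-r$. By the Pieri rule, $Q_\rho$ lies in the span of $\{P_\sigma:\sigma\in\Lambda_r\}$. Its leading exponent is $\rho$, so the $Q_\rho$ form a basis of this span.

Let $W=ZBZ^*$ with $Z$ an $n\times p$ standard Gaussian matrix. Under \eqref{eq:standing}, we have $E\|(ZZ^*)^{-1}\|^k<\infty$ \cite{GLM,M}. By Lemma \ref{lem:reduce}, it suffices to represent each $E[Q_\rho(W^{-1})]$ in the stated form.

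Let $Y$ be an independent $n\times m$ standard Gaussian matrix. By Proposition \ref{prop:sph}(2) and (3), $E_Y[P_\mu(Y^*W^{-1}Y)]$ is a positive constant times $P_\mu(W^{-1})$.
Given $W$, the density of $V=W^{-1/2}Y$ is a constant times
$$
(\det W)^{r}\,e^{-\Tr(VV^*W)/\alpha}.
$$
Since $e_j(W^{-1})=e_{n-j}(W)/\det W$, the determinants cancel. Tonelli's theorem gives
$$
E[Q_\rho(W^{-1})]=\mathrm{const}\int P_\mu(V^*V)\;
E\Big[e^{-\Tr(VV^*W)/\alpha}\prod_{j=1}^re_{n-\rho'_j}(W)\Big]\,dV .
$$

The integrand depends only on the nonzero eigenvalues $t_1<\dots<t_\nu$ of $VV^*$, so we may take $VV^*=\diag(t_1,\dots,t_\nu,0,\dots,0)$. Then
$\Tr(VV^*W)=\sum_{a,i}t_ab_i|z_{ai}|^2$.
The exponential changes the variance of $z_{ai}$ to $(1+t_ab_i)^{-1}$ and contributes the factor $(1+t_ab_i)^{-1/\alpha}$.
What remains is the Gaussian expectation of a polynomial in $W$. It is a polynomial $H$ in the quantities $b_i$ and $b_i/(1+t_ab_i)$.
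With the Jacobian of the singular value decomposition, $E[Q_\rho(W^{-1})]$ is therefore a constant times
\begin{equation}\label{eq:formula}
\int_{0<t_1<\dots<t_\nu}
H\,P_\mu(t)\prod_{a<a'}(t_{a'}-t_a)^{2/\alpha}
\prod_{a=1}^\nu\frac{t_a^{(|n-m|+1)/\alpha-1}}{\prod_{i=1}^p(1+t_ab_i)^{1/\alpha}}\,dt .
\end{equation}

Expand the first three factors into monomials. Each resulting $\omega_a$ is integrable at $0$. As $|n-m|+2\nu=n+m$, its exponent at infinity is at most
$$
\frac{n+m-1-p}{\alpha}-1+(k-r)=k-\frac{p-n+1}{\alpha}-1<-1 .
$$
So it is integrable there too.
\end{proof}

\subsubsection{Lower bound}

Fix $\lambda\in\Lambda$ and arrange \eqref{eq:multiset} as $x_1\le\dots\le x_p$. By \eqref{eq:standing}, these are integers between $1$ and $p$, and $x_p=p$. Proposition \ref{prop:sph}(1) gives
\begin{equation}\label{eq:sorted}
\Phi_\lambda(b)=\int_{\K(p)}\prod_{j=1}^{p-1}\Delta_j(UBU^*)^{\gamma_j}\,dU,
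\qquad \gamma_j=\frac{x_{j+1}-x_j-1}{\alpha}.
\end{equation}
Let $J_0=\{j:x_j=x_{j+1}\}$. Then $\gamma_j=-1/\alpha$ for $j\in J_0$, and $\gamma_j\ge0$ otherwise.

\begin{lem}\label{lem:pairs}
The set $J_0$ is not empty. It is contained in a set $J\subset[p-1]$ of $\nu(\lambda)$ elements, no two of them consecutive, such that \eqref{eq:psilog} holds for $\gamma=\gamma_j$ whenever $j\in J$.
\end{lem}

\begin{proof}
The indices $i$ with $\alpha\lambda_i\ge i$ form an interval $[d]$, with $1\le d\le n$. The repeated values in \eqref{eq:multiset} are the numbers $n+1-i+\alpha\lambda_i$ with $i\le d$, and each occurs exactly twice. Thus $J_0$ has $d$ elements, no two consecutive.
The box $(\alpha(j-1)+1,j)$ lies in $\lambda$ if and only if $\alpha(j-1)+1\le d$, so $r(\lambda)=\lceil d/\alpha\rceil$.
Hence $\nu(\lambda)=d$ and we may take $J=J_0$, unless $\alpha=2$, $d$ is odd and $d<n$.

In that case $\nu(\lambda)=d+1$. Exactly $n-d$ of the $x_j$ are at most $n$, and
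$$
x_{n-d}=n-d+2\lambda_{d+1},\qquad x_{n-d+1}=n+1 .
$$
Since $d$ is odd, $2\lambda_d\ge d+1$. So all repeated values are at least $n+2$, and neither of these two values is repeated. Moreover, $\gamma_{n-d}=d/2-\lambda_{d+1}$ is half of a positive odd integer. We take $J=J_0\cup\{n-d\}$.
\end{proof}

For $U\in\K(p)$, put $D_j=\Delta_j(U)$. For $j\in J$, let $D'_j$ be the minor of $U$ with rows $[j]$ and columns $[j-1]\cup\{j+1\}$, and put $N_j=|D_j|^2+|D_j'|^2$.

\begin{lem}\label{lem:integrable}
With $\eta=1/6$, the function $\prod_{j\in J_0}N_j^{-1/\alpha-\eta}$ is integrable on $\K(p)$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:GK}
\int_{\K(p)}\prod_{i=1}^p|D_i|^{-2\theta}\,dU<\infty\qquad(0<\theta<1/\alpha).
\end{equation}
A square standard Gaussian matrix factors as $Z=TU$, with $T$ lower triangular and independent of the Haar matrix $U$. So it suffices to prove \eqref{eq:GK} with $Z$ in place of $U$.
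Let $Z'$ be $Z$ without its first row and last column. The minor $\Delta_i(Z)$ is affine in $z_{1i}$ with slope $\pm\Delta_{i-1}(Z')$, and it does not involve $z_{1j}$ for $j>i$.
For a standard Gaussian $z$ we have $\sup_wE|z+w|^{-2\theta}<\infty$. Integrating $z_{1p},\dots,z_{11}$ in this order reduces the claim to the same one for $Z'$, and \eqref{eq:GK} follows by induction.

Now replace $U$ by $VU$, where $V$ has independent Haar blocks $V_j\in\K(2)$ in the positions $\{j,j+1\}$, $j\in J_0$, and is the identity elsewhere. This does not change $|D_i|$ for $i\notin J_0$.
Let $A_j$ be the $2\times2$ Schur complement of the leading block of size $j-1$ in the leading block of size $j+1$ of $U$. Put $S_j=|D_{j-1}|^2A_jA_j^*$. Then, almost surely,
$$
N_j(VU)=(V_jS_jV_j^*)_{11},\qquad \det S_j=|D_{j-1}D_{j+1}|^2 .
$$
Proposition \ref{prop:sph}(1) in dimension two gives
$$
\int(V_jS_jV_j^*)_{11}^{-1/\alpha-\eta}\,dV_j=(\det S_j)^{-\eta}\int(V_jS_jV_j^*)_{11}^{-1/\alpha+\eta}\,dV_j .
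$$
The integral in the statement therefore equals
$$
\int_{\K(p)}\prod_{j\in J_0}|D_{j-1}D_{j+1}|^{-2\eta}\,N_j^{-1/\alpha+\eta}\,dU .
$$
We have $N_j\ge|D_j|^2$, $|D_i|\le1$ and $2\eta\le1/\alpha-\eta$. Hence this is at most the integral \eqref{eq:GK} with $\theta=1/\alpha-\eta$.
\end{proof}

We now separate the eigenvalues of $B$, keeping the pairs $\{j,j+1\}$, $j\in J$, together. For $u=(u_j)_{j\in J}$ and $\delta$, define $b(u,\delta)$ by
$$
b_i=\delta^{a(i)}v_i,\qquad a(i)=\#\{j\in[i-1]:j\notin J\},
$$
where $v_{j+1}=u_j$ for $j\in J$ and $v_i=1$ otherwise.

\begin{prop}\label{prop:degen}
There are constants $c,C>0$ and rational numbers $\kappa,\kappa_j$ such that, for all $u\in(0,1]^J$ and $0<\delta\le1$,
$$
\Big|\delta^{-\kappa}\,\Phi_\lambda(b(u,\delta))-c\prod_{j\in J}u_j^{\kappa_j}\psi_{\gamma_j}(u_j)\Big|
\le C\,\big(\min_ju_j\big)^{-C}\delta^{1/6}.
$$
\end{prop}

\begin{proof}
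By the Cauchy--Binet formula,
$$
\Delta_j(UBU^*)=\sum_{|I|=j}|\det U_{[j],I}|^2\prod_{i\in I}b_i,
\qquad \sum_{|I|=j}|\det U_{[j],I}|^2=1 .
$$
The lowest power of $\delta$ comes from $I=[j]$ and, if $j\in J$, from $I=[j-1]\cup\{j+1\}$. Thus
$\Delta_j(UBU^*)=\delta^{a(1)+\dots+a(j)}(L_j+R_j)$, where $0\le R_j\le\delta$, $L_j+R_j\le1$, and
$$
L_j=v_1\cdots v_j\times\begin{cases}|D_j|^2&(j\notin J),\\ |D_j|^2+u_j|D_j'|^2&(j\in J).\end{cases}
$$
Put $\kappa=\sum_j\gamma_j(a(1)+\dots+a(j))$. By \eqref{eq:sorted}, $\delta^{-\kappa}\Phi_\lambda$ is the integral of $\prod_j(L_j+R_j)^{\gamma_j}$.

If $j\notin J_0$, then $\gamma_j$ is $0$ or at least $1/2$. So $(L_j+R_j)^{\gamma_j}$ and $L_j^{\gamma_j}$ are at most $1$ and differ by $O(\delta^{1/2})$.
If $j\in J_0$, both are at most $L_j^{-1/\alpha-\eta}$, and their difference is at most
$$
L_j^{-1/\alpha}\min\{1,R_j/L_j\}\le\delta^\eta L_j^{-1/\alpha-\eta}.
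$$
Also $L_j\ge(\min_i u_i)^pN_j$ for $j\in J_0$. Replace the factors one at a time and apply Lemma \ref{lem:integrable}. This shows that $\delta^{-\kappa}\Phi_\lambda$ differs from $\int\prod_jL_j^{\gamma_j}dU$ by at most the stated error.

To evaluate the last integral, replace $U$ by $UV$, where $V$ has independent Haar blocks $V_j$ in the positions $\{j,j+1\}$, $j\in J$.
Up to factors of modulus one, this sends $(D_j,D_j')$ to $(D_j,D'_j)V_j$ for $j\in J$ and fixes the other $D_i$.
Averaging over $V_j$ turns $(|D_j|^2+u_j|D'_j|^2)^{\gamma_j}$ into $N_j^{\gamma_j}\psi_{\gamma_j}(u_j)$. The factors $v_1\cdots v_j$ give a monomial in $u$, and
$$
c=\int_{\K(p)}\prod_{j\in[p-1]\setminus J}|D_j|^{2\gamma_j}\prod_{j\in J}N_j^{\gamma_j}\,dU .
$$
This number is positive, and it is finite by Lemma \ref{lem:integrable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Choose $\lambda\in\Lambda(f)$ with $\nu=\nu(\lambda)$ maximal. By Lemma \ref{lem:reduce} and Proposition \ref{prop:upper}, the depth of $M_f$ is at most $\nu$.

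Suppose that it is smaller. Then $M_f\in\mcal E_{\nu-1}$ by Lemma \ref{lem:logs}.
Let $F$ be $M_f$ or one of its derivatives, and let $\mathbf e_i$ be a coordinate vector. The bounds on the derivatives of the functions $\Phi_\rho$ give, along a test curve,
$$
\partial_iF(b(\eps))=\eps^{-N}\big(F(b(\eps)+\eps^N\mathbf e_i)-F(b(\eps))\big)+O(\eps^{N-C'}),
$$
with $C'$ independent of $N$. For large $N$ the shifted curve is again a test curve. By induction, all derivatives of $M_f$ lie in $\mcal E_{\nu-1}$. Lemma \ref{lem:reduce} then gives $\Phi_\lambda\in\mcal E_{\nu-1}$.

On the other hand, take $u_j=\eps$ for all $j\in J$ and $\delta=\eps^N$, with $N\ge2$. This defines a test curve, on which Proposition \ref{prop:degen} reads
$$
\eps^{-N\kappa}\Phi_\lambda(b(\eps))=c\prod_{j\in J}\eps^{\kappa_j}\psi_{\gamma_j}(\eps)+O(\eps^{N/6-C}).
$$
By Lemma \ref{lem:pairs} and \eqref{eq:psilog}, the product contains a nonzero term $\eps^a(\log\eps)^\nu$, with $a$ independent of $N$. For $N>6(a+C)$ the error is $o(\eps^a)$. Hence $\Phi_\lambda\notin\mcal E_{\nu-1}$, a contradiction.

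The last assertion follows from \eqref{eq:max}, because each $\Phi_\lambda$ is a linear combination of local moments.
\end{proof}

\begin{example}\label{ex:traces}
Put $W=XBX^*$. The expansion of $(\Tr A)^k$ involves every $P_\lambda(A)$, $\lambda\in\Lambda$, whereas that of $\Tr A^k$ involves only those with $r(\lambda)=1$ \cite[\S VI.10]{Mac}.
Hence $E[(\Tr W^{-1})^k]$ has the maximal depth $\min\{n,\alpha r_k\}$, while $E[\Tr W^{-k}]$ has depth $\min\{n,\alpha\}$ for every $k$.
In the real case with $n\ge2$, even $E[\Tr W^{-1}]$ cannot be written as a single integral of a semialgebraic function.
\end{example}

\subsection{Differential order}

\begin{thm}\label{thm:order}
Suppose that $M_f$ is not identically zero.
\begin{enumerate}
\item In the complex case, $M_f$ is a polynomial in $\log b_1,\dots,\log b_p$ with admissible rational coefficients. Its degree is the depth of $M_f$.
\item In the real case, the differential order of $M_f$ is exactly $2g$, where
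$$
g=\lfloor n/2\rfloor+\lfloor(p-n)/2\rfloor\ge1 .
$$
\end{enumerate}
\end{thm}

\subsubsection{Complex case}

\begin{proof}[Proof of Theorem \ref{thm:order}(1)]
For $\alpha=1$ the integrand of \eqref{eq:formula} is symmetric in $t$, so we may integrate over $(0,\infty)^\nu$ and divide by $\nu!$. Each term is then a product of $\nu$ integrals $\int_0^\infty\omega_a\,dt$.
By partial fractions, each of these is a linear form in $1,\log b_1,\dots,\log b_p$ with admissible coefficients. So the degree of $M_f$ is at most its depth $\nu$.
A smaller degree would give $M_f\in\mcal E_{\nu-1}$, which was excluded in the proof of Theorem \ref{thm:depth}.
\end{proof}

\subsubsection{Real case}

We work on an arbitrary small ball in $\mcal C\cap\{\operatorname{Re}b_i>0\}$. Consider the smooth projective curve $\mcal X_b$ defined by
$$
y^2=t^{n-1}\prod_{i=1}^p(1+tb_i).
$$
It is branched over the points $-1/b_i$, over $0$ if $n$ is even, and over $\infty$ if $p-n$ is even. Its genus is therefore $g$.

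Put $\mcal F_1=\mcal F_0(\sqrt{b_1\cdots b_p})$. Let $\mcal F_2$ be generated over $\mcal F_1$ by the period matrix of $H^1_{\mathrm{dR}}(\mcal X_b)$. This is a step of type (c) and of size $2g$.
Every configuration of $2g+2$ branch points occurs in our family, up to a M\"obius transformation. By A'Campo's theorem \cite{A}, the monodromy group has finite index in $\mathrm{Sp}_{2g}(\mathbb Z)$.
The Gauss--Manin connection is regular \cite{D}, so its Galois group is the Zariski closure of the monodromy group. Hence $\Gal(\mcal F_2/\mcal F_1)$ has Lie algebra $\mf{sp}_{2g}$.

\begin{lem}\label{lem:tower}
Each $\Phi_\lambda$ lies in a field obtained from $\mcal F_2$ by finitely many steps of type {\rm(b)}.
\end{lem}

\begin{proof}
Let $\mcal O^+=\mcal F_1[t,t^{-1},(1+tb_1)^{-1},\dots,(1+tb_p)^{-1}]$ and $\mcal O^-=y\,\mcal O^+$. Let $\Omega^\pm$ consist of the elements of $\mcal O^\pm$ that are integrable on $(0,\infty)$.
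Integrability is a condition on the orders at $0$ and $\infty$, so $\Omega^\pm$ is stable under the $\partial_i$. These derivations act on
$$
H^\pm=\Omega^\pm/(\Omega^\pm\cap\partial_t\mcal O^\pm).
$$
Since $m$ is even, the functions $\omega_a$ in Proposition \ref{prop:upper} belong to $\Omega^-$.

We claim that $H^\pm\otimes\mcal F_2$ have finite bases killed by all $\partial_i$.
For $H^+$, partial fractions show that the classes of $\partial_t\log\frac{1+tb_i}{1+tb_p}$ span, and their $b$-derivatives lie in $\partial_t\mcal O^+$.
For $\omega\in\Omega^-$, the differential $\omega\,dt$ is odd under $y\mapsto-y$, so it has no residue at a ramification point. If $0$ or $\infty$ is not a branch point, integrability shows that it has no pole above that point. Thus it is of the second kind.
If it is exact on $\mcal X_b$, it has an odd primitive, which lies in $\mcal O^-$. So $H^-$ is a subconnection of $H^1_{\mathrm{dR}}(\mcal X_b)$. The latter is trivial over $\mcal F_2$, and the claim follows.

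Write $I(\omega_1,\dots,\omega_l)$ for the iterated integral \eqref{eq:iter} of length $l$, with each $\omega_a$ in $\Omega^+$ or $\Omega^-$. Let $\mcal I_l$ be the $\mcal F_2$-span of these integrals of length at most $l$, with $\mcal I_0=\mcal F_2$.
Suppose that $\omega_a=\partial_th$ with $h\in\mcal O^\pm$. Then $h$ is bounded on $(0,\infty)$ and has limits in $\mcal F_1$ at both ends.
Integrating over $t_a$ gives $h(t_{a+1})-h(t_{a-1})$, where $t_0=0$ and $t_{l+1}=\infty$. The product of $h$ with an integrable element is integrable, so $I(\omega_1,\dots,\omega_l)\in\mcal I_{l-1}$.

Choose representatives $\theta_1,\theta_2,\dots$ of the two bases above. By what we have just shown, $\mcal I_l$ is spanned by $\mcal I_{l-1}$ and the finitely many integrals $I(\theta_{i_1},\dots,\theta_{i_l})$.
By the Leibniz rule and the same observation, the partial derivatives of these integrals lie in $\mcal I_{l-1}$. They can therefore be adjoined by steps of type (b), for $l=1,2,\dots$ in turn. Finally, $\Phi_\lambda\in\mcal I_{\nu(\lambda)}$.
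\end{proof}

By Proposition \ref{prop:sph}(4), $\Phi_\lambda$ lies in a Picard--Vessiot extension of $\mcal F_0$. Let $\mcal V$ be the span of its Galois orbit, and let $\mcal L$ be the differential field generated by $\mcal V$ over $\mcal F_0$.
Then $\mcal L/\mcal F_0$ is a Picard--Vessiot extension whose group $G$ acts faithfully on $\mcal V$. Analytic continuation along loops in $\mcal C$ defines elements of $G$. Let $\mf g$ be the Lie algebra of $G$.

\begin{lem}\label{lem:nonsolv}
The Lie algebra $\mf g$ is not solvable.
\end{lem}

\begin{proof}
Fix $j_0\in J_0$. In $b(u,\delta)$, put $u_j=1/2$ for $j\ne j_0$, and write $w=u_{j_0}$.
Let $\mcal U\ni1/2$ be a relatively compact domain in $\mathbb C\setminus\{0,1\}$ with the same fundamental group. For $w\in\mcal U$ and small $\delta\ne0$, the point $b(u,\delta)$ lies in $\mcal C$.
Since the singularities are regular, $\Phi_\lambda$ has a unique convergent expansion
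$$
\sum_{a,l}\delta^a(\log\delta)^lf_{a,l}(w).
$$
Here $l$ is bounded, $a$ runs over finitely many progressions $a_0+\mathbb N$, and the $f_{a,l}$ are holomorphic on the universal cover of $\mcal U$.
Proposition \ref{prop:degen} shows that $f_{\kappa,0}(w)$ is a nonzero multiple of
$$
w^{\kappa_{j_0}}\,{}_2F_1(\tfrac12,\tfrac12;1;1-w).
$$

Loops in $\mcal U$ act on the expansion coefficient by coefficient. A loop that acts trivially on $\mcal V$ therefore fixes every branch of $f_{\kappa,0}$. So the monodromy group of $f_{\kappa,0}$ is a quotient of a subgroup of $G$.
The hypergeometric function above is the complete elliptic integral of the first kind, up to a constant. Its projective monodromy group is $\Gamma(2)/\{\pm1\}$, which is free of rank two. Hence $G$ has no solvable subgroup of finite index.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}(2)]
Lemmas \ref{lem:reduce} and \ref{lem:tower} show that the order is at most $2g$.
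For the lower bound, fix $\lambda\in\Lambda(f)$. By Lemma \ref{lem:reduce}, a tower that contains $M_f$ contains $\Phi_\lambda$.

Let $\mcal T_0\subset\dots\subset\mcal T_l$, with $\mcal T_0=\mcal F_0$, be any tower containing $\Phi_\lambda$. Let $\mf g_j\subset\mf g$ be the Lie algebra of $\Gal(\mcal L\mcal T_j/\mcal T_j)$.
For an algebraic step, $\mf g_{j+1}=\mf g_j$. For the other steps, $\mf g_{j+1}$ is an ideal of $\mf g_j$. The quotient is the Lie algebra of the Galois group of $\mcal L\mcal T_j\cap\mcal T_{j+1}$ over $\mcal T_j$, so it is a quotient of the Lie algebra of $\Gal(\mcal T_{j+1}/\mcal T_j)$.

We claim that every simple subalgebra $\mf s\subset\mf g$ embeds in some $\mf g_j/\mf g_{j+1}$.
Otherwise, by induction on $j$, every $G$-conjugate of $\mf s$ lies in $\mf g_l$ and so annihilates $\Phi_\lambda$. Then $\mf s$ annihilates the $G$-orbit of $\Phi_\lambda$, which spans the faithful module $\mcal V$. This is impossible.

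Apply the claim first to the tower of Lemma \ref{lem:tower}. By Lemma \ref{lem:nonsolv}, $\mf g$ has a simple subalgebra. The only step that can give a nonabelian quotient is $\mcal F_1\subset\mcal F_2$, and $\mf g_1=\mf g$. Therefore $\mf g/\mf g_2\cong\mf{sp}_{2g}$. By Levi's theorem, $\mf g$ contains a copy of $\mf{sp}_{2g}$.

Now apply the claim to this copy and to a tower of order at most $N$. It shows that $\mf{sp}_{2g}$ embeds in a quotient of a subalgebra of $\mf{gl}_N$. By Levi's theorem again, it embeds in $\mf{gl}_N$.
The smallest nontrivial representation of $\mf{sp}_{2g}$ has dimension $2g$, so $N\ge2g$.
\end{proof}

\section{Application to statistics}\label{sec:app}

\subsection{Inverse of a compound Wishart matrix}

\begin{thm}\label{thm:wishart}
Assume \eqref{eq:standing} and fix a positive definite $n\times n$ matrix $\Sigma$. Let $W=\Sigma^{1/2}ZBZ^*\Sigma^{1/2}$ with $B$ positive definite, and write $W^{-1}=(w^{ij})$. Regard the moments
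$$
E[w^{i_1j_1}\cdots w^{i_kj_k}]
$$
as functions of the eigenvalues of $B$.
\begin{enumerate}
\item None of them is semialgebraic, unless it vanishes identically.
\item All of them have depth at most $\min\{n,\alpha r_k\}$, and at least one has exactly this depth. If $\Sigma=I_n$ and $n\ge k$, then $E[w^{11}w^{22}\cdots w^{kk}]$ has exactly this depth.
\item In the real case, each one that does not vanish identically has differential order $2\lfloor n/2\rfloor+2\lfloor(p-n)/2\rfloor$.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Theorems \ref{thm:depth} and \ref{thm:order} to $X=\Sigma^{1/2}Z$. Only the second sentence of (2) needs an argument.
If $\Sigma=I_n$, the law of $W^{-1}$ is invariant under conjugation. We may thus use \cite[Theorems 3.1 and 3.3]{CMS} and the character expansion of the Weingarten function. They express $E[w^{11}\cdots w^{kk}]$ as a sum, over all partitions $\lambda$ of $k$, of positive multiples of $E[P_\lambda(W^{-1})]/C_\lambda(n)$.
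Since $n\ge k$, every $C_\lambda(n)$ is positive. Hence $\Lambda(f)=\Lambda$ for this monomial $f$.
\end{proof}

Theorems 4.3 and 4.4 of \cite{CMS} assert that these moments are polynomials in the traces of the powers of $B^{-1}$. By part (1), this fails for every moment that does not vanish identically.

\begin{example}\label{ex:counter}
Take $n=k=1$ and $\Sigma=1$, and use $W^{-1}=\int_0^\infty e^{-tW}dt$. In the complex case with $p=2$,
$$
E[W^{-1}]=\int_0^\infty\frac{dt}{(1+tb_1)(1+tb_2)}=\frac{\log b_1-\log b_2}{b_1-b_2},
$$
whereas \cite[Theorem 4.3]{CMS} gives $\frac12\Tr B^{-1}$. In the real case with $p=3$,
$$
E[W^{-1}]=\frac12\int_0^\infty\frac{dt}{\sqrt{(1+tb_1)(1+tb_2)(1+tb_3)}},
$$
whereas \cite[Theorem 4.4]{CMS} gives $\frac13\Tr B^{-1}$.
\end{example}

\begin{remark}
The proofs of those two theorems identify $(XBX^*)^{-1}$ with $(X^-)^*B^{-1}X^-$, where $X^-$ is the pseudo-inverse. For rectangular $X$ these matrices differ in general. The earlier results of \cite{CMS} do not use this identification.
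\end{remark}

\subsection{Pseudo-inverse of a Ginibre matrix}

Theorems 4.1 and 4.2 of \cite{CMS} treat Gaussian matrices with independent columns and more columns than rows. The moments of the pseudo-inverse are then polynomials in the inverse of the covariance matrix. The opposite shape behaves differently.

\begin{thm}
Assume \eqref{eq:standing}. Let $\Gamma$ be a $p\times n$ matrix whose columns are independent centered Gaussian vectors with covariance $\diag(b_1,\dots,b_p)$.
Then some joint moment of order $2k$ of the entries of $\Gamma^-$ and their conjugates has depth at least $\min\{n,\alpha r_k\}$.
\end{thm}

\begin{proof}
The matrix $\Gamma^-(\Gamma^-)^*=(\Gamma^*\Gamma)^{-1}$ is distributed as $(ZBZ^*)^{-1}$. Its local moments of order $k$ are finite sums of the moments in question, so Theorem \ref{thm:wishart}(2) applies.
\end{proof}

\end{document}
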